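\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\arctanh}{arctanh}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{How far the inverse hyperbolic tangent inequality can go}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-12mm}

\begin{abstract}
We show that no subadditive $f$-information extends Marwaha's
$\arctanh$ inequality~\cite{Mar} beyond three variables: with four or
more variables and $0<\lambda\le 1/200$, none contracts at the
Kesten--Stigum rate. For any fixed number of variables, $t\arctanh t$
is the best such measure up to a factor $1-O(\lambda^2)$. We also show
that the best dimension-free constant in the averaged inequality of Gu
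and Polyanskiy~\cite{GP} is $\max(\lambda,1/4)$ for $0<\lambda\le1$.
\end{abstract}

This note gives a lower bound for every function that could take the
place of $s(t):=t\arctanh t$ in the contraction argument
of~\cite{GP,Mar}. Call $\varphi:(-1,1)\to[0,\infty)$ \emph{admissible}
if it is even, convex, zero exactly at $0$, and subadditive, meaning that
\begin{equation}\label{eq:sub}
\frac{1+xy}{2}\,\varphi\Big(\frac{x+y}{1+xy}\Big)
+\frac{1-xy}{2}\,\varphi\Big(\frac{x-y}{1-xy}\Big)
\le\varphi(x)+\varphi(y)\qquad\text{for all }x,y\in(-1,1).
\end{equation}
The function $s$ is admissible, with equality in \eqref{eq:sub}.

A \emph{channel} is a symmetric random variable $T\in(-1,1)$, and we
write $I_\varphi(T):=\E\varphi(T)$. The uniform distribution on
$\{-\theta,\theta\}$ is the channel $\pm\theta$. Given
$t_1,\dots,t_n\in(-1,1)$ and $\lambda\in(0,1]$, put
\[
c:=\prod_{i\in[n]}(1+t_i),\qquad d:=\prod_{i\in[n]}(1-t_i),\qquad
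a:=1-\lambda+\lambda c,\qquad b:=1-\lambda+\lambda d.
\]
Taking the $t_i$ to be independent copies of $T$, define the channel
$BT$ and the \emph{contraction coefficient} by
\[
\E\,g(BT)=\E\Big[\frac{a+b}{2}\,g\Big(\frac{a-b}{a+b}\Big)\Big]
\ \text{ for all }g\ge0,\qquad
\eta_\varphi(n,\lambda):=\sup_{0<I_\varphi(T)<\infty}
\frac{I_\varphi(BT)}{n\,I_\varphi(T)}.
\]
Finally, let $u_n(x):=\frac{(1+x)^n-(1-x)^n}{2n}$.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\lambda\in(0,1)$. Let $\varphi$ be admissible; it may
depend on $n$ and $\lambda$.
\begin{enumerate}
\item[(a)] $\eta_\varphi(n,\lambda)\ge\lambda^2$.
\item[(b)] $\eta_\varphi(n,\lambda)>1.005\,\lambda^2$ if $n\ge4$ and
$\lambda\le\frac1{200}$, and also if $n=5$ and $\lambda\le\frac1{40}$.
\item[(c)] $\eta_\varphi(n,\lambda)\ge(1-C_n\lambda^2)\,\eta_s(n,\lambda)$,
where $C_n$ depends only on $n$. Moreover,
\[
\lim_{\lambda\to0}\ \inf_{\varphi\text{ admissible}}
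\frac{\eta_\varphi(n,\lambda)}{\lambda^2}
=\kappa_n:=\sup_{0<\theta<1}\frac{u_n(\theta^2)}{\theta\arctanh\theta}.
\]
\end{enumerate}
\end{theorem}

Let us relate this to~\cite{Mar}. The variable $T$ is the posterior mean
of a uniform bit seen through a binary memoryless symmetric channel. Its
$f$-information is $I_\varphi(T)$ with
$\varphi(t)=\frac12(f(1+t)+f(1-t))$, and \eqref{eq:sub} expresses
subadditivity over two independent observations of the bit. The channel
$BT$ describes what a hyperedge with $n$ children reveals about its
parent.

So $\eta_\varphi$ is the multi-terminal contraction coefficient of Gu
and Polyanskiy~\cite{GP}.\footnote{They also allow atoms at $\pm1$. This
leaves $\eta_s$ unchanged and can only increase $\eta_\varphi$. Our lower
bounds (a) and (b) also pass to their larger coefficients, in which the
channels may be distinct or asymmetric.} On an $(n+1)$-uniform hypertree
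with $\Delta$ downward hyperedges per vertex on average, their argument
rules out reconstruction when $n\Delta\eta_\varphi<1$. It reaches the
Kesten--Stigum threshold $n\Delta\lambda^2=1$ only if
$\eta_\varphi=\lambda^2$. Now define
\[
G_\lambda(t_1,\dots,t_n):=\frac{c-d}{2}\arctanh\frac{a-b}{a+b}
=\frac{c-d}{4}\ln\frac ab,
\qquad\text{so that}\qquad I_s(BT)=\lambda\,\E G_\lambda .
\]
The conjecture of~\cite{GP} settled in~\cite{Mar} says that for $n=3$
and independent channels $t_i=\pm\theta_i$,
\begin{equation}\label{eq:GP}
\E\,G_\lambda(t_1,\dots,t_n)\le\lambda\sum_{i\in[n]}\E\,s(t_i).
\end{equation}
Conditioning on the $|t_i|$ and padding with zeros gives
$\eta_s(n,\lambda)\le\lambda^2$ for $n\le3$. With
Theorem~\ref{thm:main}, this determines the reach of the method.

\begin{corollary}
Every $\lambda\in(0,1)$ admits an admissible $\varphi$ with
$\eta_\varphi(n,\lambda)=\lambda^2$ if and only if $n\le3$, that is, if
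and only if hyperedges have size at most four.
\end{corollary}

Earlier negative results concern one measure at a time. For example,
mutual information fails for $n\ge2$ and $\chi^2$-information fails for
$n\ge3$~\cite{GP}. Gu~\cite[Section 1.3]{Gu} calls the choice of measure
``mysterious''. Part (c) identifies an asymptotically best choice as
$\lambda\to0$.

The obstruction appears even where the Kesten--Stigum threshold is
correct. On Poisson hypertrees it is correct for $n\in\{4,5\}$ at large
degree~\cite{GuPa}, for $n=4$ and all $\lambda>0$, and for $n=5$ and
$\lambda\ge\frac1{46}$~\cite{Gu}. Those proofs use nonlinear recursions,
to which Theorem~\ref{thm:main} does not apply. Part (b) covers all the
positive $\lambda$ that~\cite{Gu} leaves out at $n=5$.

One can also keep the function $s$ and restrict $\lambda$. Here we find
the exact constant.

\begin{theorem}\label{thm:free}
Let $\lambda\in(0,1]$ and $n\ge1$, and let $t_1,\dots,t_n\in(-1,1)$ be
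independent with mean zero. Then
\[
\E\,G_\lambda(t_1,\dots,t_n)\le
\max\Big(\lambda,\frac14\Big)\sum_{i\in[n]}\E\,s(t_i).
\]
For each such $\lambda$, no smaller constant works for all $n$, even for
identical channels $t_i=\pm\theta$. Hence
$\sup_n\eta_s(n,\lambda)=\max(\lambda^2,\lambda/4)$, and \eqref{eq:GP}
holds for all $n$ exactly when $\lambda\ge\frac14$.
\end{theorem}

The admissible function $t^2$ has coefficient $\lambda^2$ for all $n$
when $\lambda\ge\frac15$~\cite[Eq.~(50)]{GP}. So it strictly beats $s$
when $\frac15\le\lambda<\frac14$ and $n$ is large, and the factor
$1-C_n\lambda^2$ in Theorem~\ref{thm:main} cannot be replaced by $1$.

Lastly, one can leave the class of $f$-informations. Call
$D(\mu,\nu)\in[0,\infty]$ an \emph{additive divergence} if it vanishes
when $\mu=\nu$, adds over product measures, and obeys the data processing
inequality. We also require it to be finite, and not identically zero, on
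\emph{bounded pairs}, those whose log-likelihood ratio is bounded. Put
$D(T):=D(\mu_+,\mu_-)$, where $\mu_\pm$ has density $1\pm t$ with respect
to the law of $T$, and define $\eta_D$ by using $D$ in place of
$I_\varphi$. In the limit $\lambda\to0$, this gains exactly one variable.

\begin{theorem}\label{thm:add}
For every $n\ge1$, with the infimum taken over additive divergences,
\[
\lim_{\lambda\to0}\ \inf_D\frac{\eta_D(n,\lambda)}{\lambda^2}
=\sup_{0<x<1}\frac{u_n(x)}{-\ln(1-x)}.
\]
This equals $1$ for $n\le4$ and exceeds $1.18$ for $n\ge5$.
\end{theorem}

\section{Proof of the main theorem}

We begin with an integral formula for $G_\lambda$. Write $p:=(c-d)/2$.

\begin{fact}\label{fact:int}
Since $\ln\frac ab=\int_d^c\frac{\lambda\,\mathrm{d}z}{1-\lambda+\lambda z}$,
we have
\[
\frac{G_\lambda}{\lambda}
=p^2\int_0^1\frac{\mathrm{d}v}{1-\lambda+\lambda(vc+(1-v)d)}.
\]
Thus $G_\lambda$ is nonnegative and nondecreasing in $\lambda$, and
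$G_\lambda/\lambda$ is convex in $\lambda\in(0,1]$. For $\lambda<1$,
Jensen's inequality and $c,d>0$ give
\[
\frac{p^2}{1-\lambda+\lambda(c+d)/2}\le\frac{G_\lambda}{\lambda}
\le\frac{p^2}{1-\lambda}.
\]
\end{fact}

\begin{fact}\label{fact:mom}
If the $t_i$ are independent copies of a channel $T$ with $\E T^2=x$,
then $\E c^2=\E d^2=(1+x)^n$ and $\E[cd]=(1-x)^n$. So
$\E p^2=n\,u_n(x)$. Also,
$u_n(x)=\sum_{j\text{ odd}}\frac1j\binom{n-1}{j-1}x^j$ is nondecreasing
in $n$ and is at most $x+2^nx^3$.
\end{fact}

The next lemma is the key step. It runs a sequential test: observe a
weak channel $W$ repeatedly until the posterior mean has size about
$\theta$. The function $s$ measures the expected number of observations
exactly, while each observation adds at most $I_\varphi(W)$ to $\varphi$
on average.

\begin{lemma}\label{lem:wald}
Let $W$ be a channel with $I_s(W)>0$ and $|\arctanh W|\le\delta$. Put
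$\varepsilon:=\frac12(e^{2\delta}-1-2\delta)$. For every admissible
$\varphi$ and every $\theta\in[0,1)$,
\[
\varphi(\theta)\le\big(s(\theta)+\varepsilon\big)\,
\frac{I_\varphi(W)}{I_s(W)}.
\]
\end{lemma}

\begin{proof}
Define a Markov chain starting from $X_0=0$. Given $X_k=x$, draw $w$
with density $1+xw$ with respect to the law of $W$, and set
$X_{k+1}=\frac{x+w}{1+xw}$. Then $H_k:=\arctanh X_k$ moves by at most
$\delta$ in each step. Since $W$ is symmetric, \eqref{eq:sub} gives
\begin{equation}\label{eq:drift}
\E[\varphi(X_{k+1})\mid X_k]\le\varphi(X_k)+I_\varphi(W),\qquad
\E[s(X_{k+1})\mid X_k]=s(X_k)+I_s(W).
\end{equation}

Let $h:=\arctanh\theta$. Let $\tau_0$ be the first $k\ge0$ with
$|H_k|\ge h-\delta$, and $\tau_1$ the first $k\ge0$ with $|H_k|\ge h$.
Up to either time $|H_k|\le h+\delta$, so $s(X_k)$ and $\varphi(X_k)$
stay bounded. For $\tau\in\{\tau_0,\tau_1\}$, \eqref{eq:drift} gives
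$I_s(W)\,\E[\tau\wedge k]=\E s(X_{\tau\wedge k})$, so $\E\tau<\infty$.
Optional stopping now yields
\begin{equation}\label{eq:stop}
\E\varphi(X_\tau)\le I_\varphi(W)\,\E\tau
=\frac{I_\varphi(W)}{I_s(W)}\,\E s(X_\tau).
\end{equation}

We have $|H_{\tau_0}|\in[h-\delta,h]$ and $|H_{\tau_1}|\in[h,h+\delta]$.
We may therefore choose $\tau\in\{\tau_0,\tau_1\}$ by an independent
biased coin so that $Y:=|X_\tau|$ has mean exactly $\theta$. Then
\eqref{eq:stop} still holds, and $\varphi(\theta)\le\E\varphi(Y)$ by
convexity.

It remains to show $\E s(Y)\le s(\theta)+\varepsilon$. Write
$Y=\tanh(h+z)$, where $|z|\le\delta$. Using
$s'(\theta)=h+\sinh h\cosh h$ and
$Y-\theta=\frac{\sinh z}{\cosh h\cosh(h+z)}$, we get
\begin{align*}
s(Y)-s(\theta)-s'(\theta)(Y-\theta)
&=zY-\frac{\sinh h\,\sinh z}{\cosh(h+z)}
=\sinh^2z+Y(z-\sinh z\cosh z)\\
&\le\sinh^2\delta+\sinh\delta\cosh\delta-\delta=\varepsilon.
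\end{align*}
The linear term has mean zero, which finishes the proof.
\end{proof}

\begin{corollary}\label{cor:compare}
Let $\lambda\in(0,1)$, and let $T$ be a channel with $|T|\le m\le1$ and
$0<I_s(T)<\infty$. Put $\rho:=\frac{\lambda(1+m)^n}{1-\lambda}$. For
every admissible $\varphi$, we have $0<I_\varphi(T)<\infty$ and
\[
\frac{I_\varphi(BT)}{n\,I_\varphi(T)}\ge
\frac{I_s(BT)}{n\,\big(I_s(T)+\rho^2/4\big)}.
\]
\end{corollary}

\begin{proof}
Facts~\ref{fact:int} and~\ref{fact:mom} show that $I_s(BT)>0$. Both
$a/b$ and $b/a$ are at most $1+\rho$. So Lemma~\ref{lem:wald} applies to
$W=BT$ with $e^{2\delta}=1+\rho$, and then
$\varepsilon=\frac12(\rho-\ln(1+\rho))\le\rho^2/4$. Average its
conclusion over $\theta=|T|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\theta\in(0,1)$ and $q\in(0,1]$, let $T_{\theta,q}$ equal
$\pm\theta$ with probability $q$, and $0$ otherwise. Let $W_k$ be the
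channel $B(\pm\theta)$ formed with $k$ variables; so $W_0=0$ and
$W_1=\pm\lambda\theta$. A variable equal to zero affects neither $c$ nor
$d$. Hence, with $K\sim\mathrm{Bin}(n,q)$,
\begin{equation}\label{eq:erase}
I_\varphi(T_{\theta,q})=q\,\varphi(\theta),\qquad
I_\varphi(BT_{\theta,q})=\sum_k\Pr[K=k]\,I_\varphi(W_k).
\end{equation}

\emph{(a)} Letting $q\to0$ in \eqref{eq:erase} shows that
$\varphi(\lambda\theta)\le\eta_\varphi\,\varphi(\theta)$ for all
$\theta\in(0,1)$. Thus
$\varphi(\lambda^k/2)\le\eta_\varphi^k\,\varphi(1/2)$. On the other
hand, apply Lemma~\ref{lem:wald} with $W=\pm\lambda^k/2$,
$\theta=\frac12$ and $\delta=\arctanh\frac12$. Since $s(t)\ge t^2$, it
gives $\varphi(\lambda^k/2)\ge\gamma\lambda^{2k}\varphi(1/2)$ for an
absolute constant $\gamma>0$. Take $k$-th roots and let $k\to\infty$.

\emph{(b)} Take $\theta=\frac56$, so that
$s(\theta)=\frac5{12}\ln11<1$. Corollary~\ref{cor:compare} with
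$T=\pm\theta$ gives
\[
\frac{I_\varphi(W_n)}{n\lambda^2\varphi(\theta)}\ge
\frac{\E G_\lambda/(n\lambda)}{1+\rho^2/4},\qquad
\rho=\frac{\lambda}{1-\lambda}\Big(\frac{11}{6}\Big)^n.
\]
With probability $2^{1-n}$ all signs agree, and then
$\{c,d\}=\{11^n/6^n,\,1/6^n\}$. By Fact~\ref{fact:int}, this event
contributes at least
\[
\frac{2^{1-n}}{n}\cdot
\frac{\big(\frac{11^n-1}{2\cdot6^n}\big)^2}
{1+\lambda\big(\frac{11^n+1}{2\cdot6^n}-1\big)}
\]
to $\E G_\lambda/(n\lambda)$. When $n=4$ we also use the event that the
signs split three to one. It has probability $\frac12$, and on it
$|p|=\frac{660}{1296}$ and $\frac{c+d}2<1$. So it contributes at least
$\frac18(\frac{660}{1296})^2>0.0324$. These bounds only improve as
$\lambda$ decreases. Evaluating them at the largest $\lambda$ gives:
\[
\begin{array}{c|c|c|c|c}
n&\lambda\le&\E G_\lambda/(n\lambda)\ge&1+\rho^2/4\le&\text{quotient}>\\
\hline
4&1/200&1.0066&1.0009&1.005\\
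5&1/40&1.086&1.071&1.01\\
6&1/200&1.72&1.01&1.7\\
7&1/200&2.31&1.04&2.2
\end{array}
\]
This settles $4\le n\le7$.

For $n>7$, use \eqref{eq:erase} with $q=7/n$. The function
$\frac{a+b}2\varphi(\frac{a-b}{a+b})$ is jointly convex in $(a,b)$, and
averaging $(a,b)$ over the sign of one variable deletes that variable.
So $I_\varphi(W_k)$ is nondecreasing in $k$. An integer mean of a
binomial distribution is also a median~\cite{KB}, so
$\Pr[K\ge7]\ge\frac12$. Therefore
\[
I_\varphi(BT_{\theta,q})\ge\tfrac12I_\varphi(W_7)
>1.1\,\lambda^2\cdot7\varphi(\theta)
=1.1\,\lambda^2\cdot n\,I_\varphi(T_{\theta,q}).
\]

\emph{(c)} Let $T$ be a channel with $0<I_s(T)<\infty$, and let
$x=\E T^2$. The function $s(\sqrt x)=\sum_{j\ge1}\frac{x^j}{2j-1}$ is
convex, so $I_s(T)\ge s(\sqrt x)\ge x$. By Facts~\ref{fact:int}
and~\ref{fact:mom},
\begin{equation}\label{eq:upper}
\frac{I_s(BT)}{n\,I_s(T)}
\le\frac{\lambda^2}{1-\lambda}\cdot\frac{u_n(x)}{s(\sqrt x)}
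\le\frac{\lambda^2}{1-\lambda}\,(1+2^nx^2).
\end{equation}

For $n\le3$, part (a) and~\cite{Mar} give
$\eta_\varphi\ge\lambda^2\ge\eta_s$. Now let $n\ge4$ and
$\lambda\le\frac1{400}$. By part (b) applied to $s$, the supremum
defining $\eta_s$ may be restricted to those $T$ for which the left side
of \eqref{eq:upper} exceeds $1.005\lambda^2$. For these,
$1+2^nx^2>1.002$, and so $I_s(T)\ge x>x_n:=(0.002\cdot2^{-n})^{1/2}$.
Corollary~\ref{cor:compare} with $m=1$ has $\rho\le2^{n+1}\lambda$, and
gives
\[
\eta_\varphi\ge\frac{\eta_s}{1+4^n\lambda^2/x_n}
\ge\Big(1-\frac{4^n}{x_n}\lambda^2\Big)\eta_s.
\]
We take $C_n:=\max(4^n/x_n,\,400^2)$, which makes the claim trivial for
$\lambda>\frac1{400}$.

For the limit, \eqref{eq:upper} gives
$\eta_s/\lambda^2\le\kappa_n/(1-\lambda)$. For $T=\pm\theta$,
Facts~\ref{fact:int} and~\ref{fact:mom} give
$I_s(BT)/(n\lambda^2)\to u_n(\theta^2)$ as $\lambda\to0$. Hence
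$\eta_s/\lambda^2\to\kappa_n$. The infimum over $\varphi$ lies between
$(1-C_n\lambda^2)\eta_s$ and $\eta_s$, so the limit follows.
\end{proof}

\section{Proof of the dimension-free bound}

Fact~\ref{fact:int} reduces the upper bound in Theorem~\ref{thm:free} to
$\lambda=\frac14$. There we bound $G_\lambda$ by a sum of two entropy
terms, using the estimate behind Bernstein's inequality.

\begin{fact}\label{fact:bern}
For all $z<3$, we have $e^z\le1+z+\frac{3z^2}{2(3-z)}$.
\end{fact}

\begin{proof}
The claim is that $g(z):=(3-z)e^z-3-2z-z^2/2\le0$. This holds because
$g(0)=g'(0)=0$ and $g''(z)=(1-z)e^z-1\le0$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\psi(x):=x\ln x-x+1$. For all $c,d>0$,
\[
(c-d)\ln\frac{3+c}{3+d}\le\psi(c)+\psi(d).
\]
\end{lemma}

\begin{proof}
Put $y:=\frac{3+c}{3+d}$ and $q:=y+\frac1y-2=\frac{(y-1)^2}{y}$. Let
\[
v:=\ln y+1-\tfrac1y,\qquad w:=-\ln y+1-y.
\]
Since $(3+c)(1-\frac1y)+(3+d)(1-y)=0$, we have $cv+dw=(c-d)\ln y+3q$.
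Young's inequality $xz\le\psi(x)+e^z-1$ then gives
\[
(c-d)\ln y\le\psi(c)+\psi(d)+e^v+e^w-2-3q.
\]
By Fact~\ref{fact:bern} at $z=1-\frac1y$ and at $z=1-y$,
\[
e^v+e^w=y\,e^{1-1/y}+\frac{e^{1-y}}{y}
\le2+2q+\frac q2\Big(\frac{3y}{2y+1}+\frac{3}{y+2}\Big).
\]
The last bracket equals $2-\frac{(y-1)^2}{(2y+1)(y+2)}\le2$. So
$e^v+e^w\le2+3q$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $S:=\sum_i\E s(t_i)$, which we may assume is finite. The $t_i$ are
independent with mean zero, so $\E c=\E d=1$, and Lemma~\ref{lem:two}
gives
\[
4\,\E G_{1/4}\le\E[c\ln c+d\ln d]
=\sum_{i\in[n]}\E\big[(1+t_i)\ln(1+t_i)+(1-t_i)\ln(1-t_i)\big]\le S.
\]
The last step is
$\sum_{j\ge1}\frac{t^{2j}}{j(2j-1)}\le\sum_{j\ge1}\frac{t^{2j}}{2j-1}=s(t)$.
For $\lambda\le\frac14$, monotonicity in Fact~\ref{fact:int} gives
$\E G_\lambda\le S/4$.

Next, $G_1=p\sum_i\arctanh t_i$ and $\E[p\mid t_i]=t_i$, so $\E G_1=S$.
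The convex function $\lambda\mapsto\E G_\lambda/\lambda$ is thus at most
$S$ at both ends of $[\frac14,1]$, and hence on the whole interval.

For sharpness, let $t_i=\pm\theta$. When $n=1$, the ratio
$\E G_\lambda/S=\arctanh(\lambda\theta)/\arctanh\theta$ tends to
$\lambda$ as $\theta\to0$. For general $n$, flipping all signs swaps
$(a,c)$ with $(b,d)$, so $\E G_\lambda=\frac12\E[(c-d)\ln a]$. From
$a\ge\lambda c$ and $\ln a\le\lambda(c-1)$, we get
\[
\E[c\ln a]\ge\E[c\ln c]+\ln\lambda\ge\frac{n\theta^2}{2}+\ln\lambda,
\qquad
\E[d\ln a]\le\lambda\big(\E[cd]-1\big)\le0.
\]
Therefore
\[
\frac{\E G_\lambda}{S}\ge
\frac{\theta^2}{4s(\theta)}+\frac{\ln\lambda}{2n\,s(\theta)},
\]
which tends to $\frac14$ as $n\to\infty$ and then $\theta\to0$.
\end{proof}

\section{Proof of the bound for additive divergences}

Let
$R_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\int(\frac{\mathrm{d}\mu}{\mathrm{d}\nu})^\alpha\,\mathrm{d}\nu$
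be the R\'enyi divergence, extended by continuity to
$\alpha\in\{1,\infty\}$. It is nondecreasing in $\alpha$.

\begin{fact}[{\cite[Theorem 2]{MPST}}]\label{fact:mpst}
For every additive divergence $D$, there are finite Borel measures
$m_0,m_1$ on $[\frac12,\infty]$ such that every bounded pair satisfies
\[
D(\mu,\nu)=\int R_\alpha(\mu\|\nu)\,\mathrm{d}m_0(\alpha)
+\int R_\alpha(\nu\|\mu)\,\mathrm{d}m_1(\alpha).
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Let $T$ be a channel with $x=\E T^2>0$, and put $L:=-\ln(1-x)$. For
$\alpha\ne1$, Taylor's theorem and $\E a=\E b=1$ give
\[
e^{(\alpha-1)R_\alpha(BT)}=\E[a^\alpha b^{1-\alpha}]
=1+\frac{\alpha(\alpha-1)}{2}\,
\E\Big[\frac{(a-b)^2}{b}\,\xi^{\alpha-2}\Big],
\]
with $\xi$ between $1$ and $a/b$. Here
$a,b\in[1-\lambda,\,1+2^n\lambda]$, and $\E(a-b)^2=4\lambda^2n\,u_n(x)$
by Fact~\ref{fact:mom}. So for fixed $n$ and $A\ge\frac12$, as
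$\lambda\to0$,
\begin{equation}\label{eq:renyi}
R_\alpha(BT)=(1+O(\lambda))\cdot2\alpha\lambda^2n\,u_n(x),
\end{equation}
uniformly in $T$ and in $\alpha\in[\frac12,A]$. The case $\alpha=1$
follows by continuity.

For the upper bound, take $D=R_{1/2}$. Jensen's inequality gives
$R_{1/2}(T)=-2\ln\E\sqrt{1-T^2}\ge L$. So \eqref{eq:renyi} shows that
$\eta_D/\lambda^2\le(1+O(\lambda))\sup_xu_n(x)/L$.

For the lower bound, fix $T=\pm\tanh h$ with $h>0$, so that
$L=2\ln\cosh h$. The function $\ell(z):=\ln\cosh(h\sqrt z)$ is concave on
$[0,\infty)$, since $\tanh(v)/v$ decreases for $v>0$. Hence
\[
R_\alpha(T)=4\alpha\,\frac{\ell((2\alpha-1)^2)-\ell(1)}{(2\alpha-1)^2-1}
\le4\alpha\big(\ell(1)-\ell(0)\big)=2\alpha L.
\]
Choose $A\ge\frac12$ with $AL\ge h$. For $\alpha>A$, we have
$R_\alpha(T)\le R_\infty(T)=2h\le2AL$ and $R_\alpha(BT)\ge R_A(BT)$.
Combining these bounds with \eqref{eq:renyi},
\[
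R_\alpha(BT)\ge(1-O(\lambda))\,\lambda^2\,\frac{u_n(x)}{L}\cdot
n\,R_\alpha(T)\qquad\text{uniformly in }\alpha\in[\tfrac12,\infty].
\]
Both $T$ and $BT$ give bounded pairs, and by symmetry $R_\alpha$ does not
depend on the order of either pair. Integrating against the nonzero
measure $m_0+m_1$ of Fact~\ref{fact:mpst} gives
$\eta_D/\lambda^2\ge(1-O(\lambda))\,u_n(x)/L$, uniformly in $D$. Let
$\lambda\to0$, and then optimize over $x$.

Finally, $\frac12-\frac23x+\frac14x^2>0$ for all $x$. So for $n\le4$,
\[
u_n(x)\le u_4(x)=x+x^3\le x+\frac{x^2}2+\frac{x^3}3+\frac{x^4}4\le L,
\]
and $u_n(x)/L\to1$ as $x\to0$. For $n\ge5$, we have
$u_n(\frac34)\ge u_5(\frac34)>1.64>1.18\ln4$.
\end{proof}

\section*{Acknowledgements}
The chain in Lemma~\ref{lem:wald} is Wald's sequential probability ratio
test, and the equality in \eqref{eq:stop} is Wald's
identity~\cite{Wald}. The reading of symmetric KL information as the
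cost of sequential sampling appears in Morris and Strack~\cite{MS}.
Bloedel and Zhong~\cite{BZ} study information costs that are subadditive
under sequential sampling. K\"ulske and Formentin~\cite{KF} introduced
symmetric KL information to reconstruction on trees.

\end{document}
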